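# Stackelberg Max Closure and Vertex Cover Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jungnitsch, Peis, and Schröder proved hardness results for Stackelberg max closure and Stackelberg vertex cover, and asked whether the latter becomes tractable on simple networks. It is now known to be solvable in pseudopolynomial time on bipartite graphs of bounded treewidth, and the nonbipartite case was left open. We show that it is NP-hard on outerplanar graphs, which have treewidth at most two, even with a single follower and unit weights. The problem nevertheless has an FPTAS for every fixed treewidth $t$. The exponent of the running time is $2^{O(t)}$, and it cannot be $2^{o(t)}$ under the exponential time hypothesis. We also classify Stackelberg max closure with unlimited supply by the number of followers and the treewidth of the precedence digraph in its usual bipartite form. On treewidth two, two followers admit a pseudopolynomial algorithm, three followers make the problem strongly NP-hard, and an unbounded number of followers rules out a PTAS unless P = NP.

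**Keywords:** project selection • Stackelberg games • treewidth • computational complexity

## 1. Introduction

A firm that takes on a profitable project must also pay for the projects on which it depends. Finding the best selection is the *max closure problem*, which reduces to a minimum cut computation (Picard [14]). The owner of the supporting projects faces a harder task, namely, pricing them for several firms at once. Jungnitsch et al. [11] show that this task is APX-hard for two firms, and that so is the related task of pricing a bipartite vertex cover for one firm. We determine how much can be gained in both problems when the network is close to a tree.

### 1.1. StackMaxClosure

An instance consists of a digraph $D=(V,A)$, a partition $V=R\cup B$ into priceable and fixed-price projects, and weights $w:B\to\mathbb Z$. Fixed-price projects of positive weight are *benefit projects*, and the others are *cost projects*. The digraph is the union of subgraphs $D_i=(V_i,A_i)$, one for each follower $i\in\{1,\dots,k\}$. Two of these subgraphs share only priceable projects.

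The leader sets prices $p:R\to\mathbb R_+$. Follower $i$ then selects a *closure* $C_i\subseteq V_i$, that is, a set that no arc of $D_i$ leaves, so as to maximize $w(C_i\cap B)-p(C_i\cap R)$. Ties are broken in favor of the leader, whose revenue is $\sum_i p(C_i\cap R)$. We write $\pi^*$ for the optimal revenue. Supply is unlimited throughout the paper.

As in [11], instances are in *bipartite form*: every arc leads from a benefit project to a cost project or a priceable project. Terms such as forest and treewidth always refer to the undirected graph underlying this form. By a *cactus*, we mean a connected graph whose cycles are vertex-disjoint.

**Example 1.** Take three priceable projects and, for each two of them, a follower with one benefit project of weight one that depends on both. Pricing everything at $1/2$ yields a revenue of three. Integer prices yield at most two, because three integers cannot have all pairwise sums equal to one. We show that this effect never occurs with two followers. With three followers, it can be repeated until the prices encode long binary numbers.

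### 1.2. Connection to StackVC

In Stackelberg vertex cover (StackVC), we are given a graph $G=(R\cup B,E)$ and weights $w:B\to\mathbb N$. The set $R$ is independent, as the revenue is otherwise unbounded. The leader prices $R$, and a single follower buys a vertex cover of minimum weight, again breaking ties in favor of the leader.

We write $\omega(v)$ for the weight or price of $v$. Passing to complements, the follower selects an independent set $I$ maximizing $\omega(I)$, and the leader earns $p(R\setminus I)$. Odd cycles play the role in StackVC that the third follower plays in StackMaxClosure.

### 1.3. Related Literature

Network pricing games go back to Labbé et al. [12]. Briest et al. [3] solve StackVC on bipartite graphs when all priceable vertices lie on one side, and they prove weak NP-hardness for three followers. Jungnitsch et al. [11] prove the APX-hardness results mentioned above, on instances of unbounded treewidth. They ask about simpler networks and about better approximation algorithms.

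Eickhoff et al. [6] solve StackVC on paths in linear time. The same authors show weak NP-hardness on trees (see [15, Section 1.1]). The work closest to ours is by Scheder and Tantow [15]. They prove that bipartite instances have integral optimal prices, and they solve bipartite instances of bounded treewidth in pseudopolynomial time. They show that their technique fails on nonbipartite graphs and leave that case open. For comparison, the Stackelberg minimum spanning tree game is polynomial on all graphs of bounded treewidth (Cardinal et al. [4]).

We borrow several ideas. Ganian and Ordyniak [8] encode Subset Sum by repeated doubling in integer programs with unit coefficients and treewidth two. Brand et al. [2] observe that repeated halving creates exponential denominators at bounded treewidth. Wojtczak [16] shows that problems over the rationals can be strongly NP-hard and still have an FPTAS. Encoding a binary choice by the prices one and two is standard in single-minded pricing; see Elbassioni et al. [7]. Our task is to make the followers' best responses carry out such arithmetic, against arbitrary real prices, without leaving treewidth two.

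### 1.4. Contribution

In Section 2, we give the algorithms against which the lower bounds are measured. StackMaxClosure is solvable in pseudopolynomial time on forests, and for two followers on bounded treewidth (Theorem 1). StackVC has an FPTAS on bounded treewidth, and so does StackMaxClosure if $k$ is fixed or $D$ is a forest (Theorem 2).

Section 3 contains the main results. StackVC is NP-hard on outerplanar graphs with unit weights (Theorem 3). Unless P = NP, the algorithm of [15] therefore does not extend even to treewidth two. Under the exponential time hypothesis (ETH), the exponent of our FPTAS for StackVC must grow exponentially with the treewidth (Theorem 4). Theorems 5–7 complete the following classification of StackMaxClosure.

| Followers | Forests | Treewidth at most $t$, for fixed $t\ge2$ |
|---|---|---|
| $k=2$ | NP-hard, pseudopolynomial, FPTAS | NP-hard, pseudopolynomial, FPTAS |
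| fixed $k\ge3$ | NP-hard, pseudopolynomial, FPTAS | strongly NP-hard, FPTAS |
| $k$ in the input | NP-hard, pseudopolynomial, FPTAS | strongly NP-hard, no PTAS unless P = NP |

The usual argument that strong NP-hardness excludes an FPTAS needs an integral optimum. It does not apply here, as optimal prices can require exponentially large denominators (Corollary 1).

## 2. Efficient Algorithms on Tree-Like Networks

### 2.1. Structural Properties

We treat both problems together, with $k=1$ for StackVC. Let $\Omega$ be the vertex set of the disjoint union of the followers' graphs. A priceable vertex has one *copy* in $\Omega$ for each follower whose graph contains it. Call $X\subseteq\Omega$ *feasible* if it consists of one closure per follower or, for StackVC, if it is a vertex cover.

Let $c(u)=0$ for copies. For fixed-price vertices, let $c(u)=-w(u)$ in StackMaxClosure and $c(u)=w(u)$ in StackVC. Write $p(X)$ for the total price of the copies in $X$. Together, the followers select a feasible set that lexicographically minimizes $(c(X)+p(X),-p(X))$.

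The *split graph* $\Gamma$ is the disjoint union of the followers' graphs, plus a vertex for each $v\in R$ that is adjacent to the copies of $v$. Let $n$ be its number of vertices, and let $\tau\ge1$ bound its treewidth. If the instance has treewidth $t$, we may take $\tau=(k+1)(t+1)$, by adding the copies of $v$ to each bag containing $v$. If $D$ is a forest, then so is $\Gamma$, because each priceable vertex is merely expanded into a star.

Let $c_0$ be the minimum of $c$ over all feasible sets, and let $c_\infty$ be the minimum over feasible sets without copies. Put $\Delta=c_\infty-c_0$. The selected set satisfies $c(X)+p(X)\le c_\infty$, so $\pi^*\le\Delta$ (cf. [3]). We assume $\Delta>0$ and record two facts.

- A copy of price above $\Delta$ is never selected. Such a price can be replaced by any other value above $\Delta$.
- We have $\pi^*\ge\Delta/(2n)$. Indeed, if all prices equal $\Delta/(2n)$, then some feasible set has total cost below $c_\infty$, so a copy is selected.

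Running times in this section count arithmetic operations on numbers of polynomial length.

**Lemma 1.** *For integer costs $c$ and an integer $Q\ge1$, a best price vector in $\{0,\dots,Q\}^R$ can be found in time $(nQ)^{2^{O(\tau)}}$.*

**Proof.** Compute a nice tree decomposition of $\Gamma$ of width at most $\tau$ with an empty root bag (Bodlaender [1]). For a node $x$, let $\beta_x$ be its bag and $V_x$ the union of the bags in its subtree. A *partial pricing* assigns a value in $\{0,\dots,Q\}$ to every copy and every vertex of $R$ in $V_x$, such that each $v\in R\cap V_x$ agrees with its copies in $V_x$.

The *signature* of a partial pricing consists of its values on $\beta_x$ and a table indexed by the sets $S\subseteq\beta_x\cap\Omega$. The entry for $S$ is the lexicographic minimum of
$$\big(c(X\setminus\beta_x)+p(X\setminus\beta_x),\,-p(X\setminus\beta_x)\big)$$
over all $X\subseteq V_x\cap\Omega$ with $X\cap\beta_x=S$ that respect the arcs or edges within $V_x$. The entry is infinite if there is no such $X$, which does not depend on the prices.

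The first coordinate of a finite entry exceeds its value under zero prices by an integer in $[0,nQ]$. The second coordinate is an integer in $[-nQ,0]$. Hence, each node has at most $(Q+1)^{\tau+1}(nQ+1)^{2^{\tau+2}}$ signatures, however large the costs are.

We compute all signatures from the leaves upward and store one partial pricing for each. When a vertex is introduced, all its neighbors in $V_x$ lie in the bag. We try every consistent value for it, if it needs one, and each entry is inherited or infinite. When a vertex of $\Omega$ is forgotten, we add its cost and price to the entries containing it and take the smaller of the two relevant entries. A forgotten vertex of $R$ is simply dropped. At a join node, we add the tables of any two signatures that agree on the values in the bag. At the root, the only entry gives the revenue. □

The same recursion, for one fixed price vector, evaluates its revenue and computes $c_0$ and $c_\infty$ in time $2^{O(\tau)}n^{O(1)}$, once the decomposition is known.

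### 2.2. StackMaxClosure with Two Followers or on Forests

**Lemma 2.** *If $k=2$ or $D$ is a forest, then some optimal price vector is integral.*

**Proof.** Fix the closures $C_1,\dots,C_k$ selected under optimal prices. Put $a(v)=|w(v)|$ for $v\in B$ and $a(v)=p(v)$ for $v\in R$. For $y\in\mathbb R_+^A$, let $y_i(v)$ be the sum of $y$ over the arcs of $D_i$ incident to $v$.

The closure polytope $\{x\in[0,1]^{V_i}: x_u\le x_v\text{ for }(u,v)\in A_i\}$ is integral. By complementary slackness, all $C_i$ are optimal under $p$ if and only if there is a $y\ge0$ such that, for every $i$:

- $y$ vanishes on the arcs of $D_i$ entering $C_i$;
- $y_i(v)\le a(v)$ for benefit projects in $C_i$ and for nonbenefit projects in $V_i\setminus C_i$;
- $y_i(v)\ge a(v)$ for all other $v\in V_i$.

Maximizing $\sum_i p(C_i\cap R)$ over all such $(p,y)\ge0$ is a linear program of value $\pi^*$ with integral right-hand side. It suffices to show that its matrix, whose rows are indexed by $\Omega$, is totally unimodular.

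If $k=2$, negate the rows of the nonbenefit projects of follower 1 and of the benefit projects of follower 2. Every column then has at most one $+1$ and at most one $-1$.

If $D$ is a forest, consider the graph joining each row to the columns in which it is nonzero. This graph is contained in a subdivision of $\Gamma$, so it is a forest. A forest has at most one perfect matching. Hence, the expansion of any subdeterminant has at most one nonzero term, and that term is $\pm1$. □

**Theorem 1.** *StackMaxClosure is solvable in pseudopolynomial time on forests with any number of followers, and on digraphs of bounded treewidth with two followers.*

**Proof.** In both cases, $\tau$ is bounded. Apply Lemmas 1 and 2 with $Q=\Delta+1\le1+\sum_{v\in B}|w(v)|$. □

### 2.3. An Approximation Scheme

Rounding alone can change the followers' choice and destroy the revenue. We prevent this with a discount, an idea attributed to Nisan (see Chawla et al. [5]).

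**Lemma 3.** *Let $0<\gamma<1$, and suppose that $|h(Z)-c(Z)-(1-\gamma)p(Z)|\le\eta$ for all feasible $Z$. If $X$ minimizes $c+p$ and $Y$ minimizes $h$, then $p(Y)\ge p(X)-2\eta/\gamma$.*

**Proof.** Add $c(X)+p(X)\le c(Y)+p(Y)$ to $c(Y)+(1-\gamma)p(Y)\le c(X)+(1-\gamma)p(X)+2\eta$. □

**Theorem 2.** *For $0<\epsilon<1$, prices of revenue at least $(1-\epsilon)\pi^*$ can be found in time $(n/\epsilon)^{2^{O(\tau)}}$. This is an FPTAS for StackVC on bounded treewidth, for StackMaxClosure on bounded treewidth with fixed $k$, and for StackMaxClosure on forests with any $k$.*

**Proof.** Let $\gamma=\epsilon/3$ and $\theta=\gamma^2\Delta/(10n^2)$. Round the costs down to multiples of $\theta$, obtaining $\tilde c$. Use Lemma 1, scaled by $\theta$ and with $Q=\lceil20n^2/\gamma^2\rceil$, to find the best prices $\tilde p\in\{0,\theta,\dots,Q\theta\}^R$ for $\tilde c$. Let $\tilde\pi$ be their revenue under $\tilde c$. We return $(1-\gamma)\tilde p$.

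Let $p^*$ be optimal for $c$, with all prices at most $2\Delta$. Round $(1-\gamma)p^*$ down to multiples of $\theta$, obtaining $p'$. By Lemma 3 with $h=\tilde c+p'$ and $\eta=n\theta$, the response $Y$ to $\tilde c$ and $p'$ satisfies $p^*(Y)\ge\pi^*-2n\theta/\gamma$. Thus,
$$\tilde\pi\ge p'(Y)\ge(1-\gamma)\pi^*-3n\theta/\gamma .$$
Now apply Lemma 3 to $\tilde c$ and $\tilde p$, with $h=c+(1-\gamma)\tilde p$. The returned prices earn at least
$$(1-\gamma)\tilde\pi-2n\theta/\gamma\ \ge\ (1-2\gamma)\pi^*-5n\theta/\gamma\ \ge\ (1-\epsilon)\pi^*,$$
because $5n\theta/\gamma=\gamma\Delta/(2n)\le\gamma\pi^*$. □

## 3. Complexity Results

We first show that an auxiliary feasibility problem, whose instances contain no numbers, is NP-hard. We reduce it to StackVC in Section 3.2 and to StackMaxClosure in Section 3.3. Section 3.4 treats an unbounded number of followers.

### 3.1. Forest Systems

We write $\delta(v)$ for the set of edges at $v$, and we call a vertex of a forest *inner* if it is not a leaf.

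**Definition 1.** A *forest system* consists of the following data:

- a forest $H$ without isolated vertices, with a bipartition $U\cup W$ such that all leaves lie in $W$;
- pairwise disjoint sets of edges, called *rows*, each consisting of one to three edges from different components of $H$;
- disjoint *pairs* of single-edge rows.

A *solution* is a vector $y\in\mathbb R_+^{E(H)}$ such that
$$y(\delta(v))=1\quad\text{for every inner vertex }v,\tag{1}$$
and such that $y(Z)\ge1$ holds for every unpaired row $Z$ and for at least one row $Z$ of every pair.

The *incidence graph* has a node for each vertex of $H$, each edge of $H$, and each row. An edge is adjacent to its two ends and to its row, if any, and the two rows of a pair are adjacent. We require that the incidence graph is a cactus and that Equations (1) alone have a strictly positive solution.

Every edge has exactly one end in $U$, and that end is inner. Hence, a nonnegative solution of (1) satisfies $y\le1$ and $y(E(H))=|U|$.

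**Lemma 4.** *Let $e$ be an edge of a forest system that lies in no row, and let $\alpha\in(0,1]$ be a multiple of $2^{-L}$. We can extend the system by $O(L+1)$ edges in new components, and by unpaired rows consisting of $e$ and new edges, such that a solution $y$ of the old system extends to the new one if and only if $y_e\ge\alpha$.*

**Proof.** We proceed recursively.

a. If $\alpha=1$, add the row $\{e\}$.

b. If $\alpha\le1/2$, add three paths with edge sequences $f_1f_2f_3f_4$, $g_1g_2$, and $h_1h_2$, and add the rows
$$\{e,f_1\},\qquad\{f_2,g_1\},\qquad\{f_4,g_2,h_1\}.$$
Recurse on $(h_2,2\alpha)$. Write $x=y_{f_2}$, $x'=y_{g_2}$, and $x''=y_{h_2}$. By (1), the three rows say that $y_e\ge x$, $x\ge x'$, and $x+x'\ge x''$. Together with $x''\ge2\alpha$, they imply $y_e\ge\alpha$. Conversely, if $y_e\ge\alpha$, take $x=x'=\alpha$ and $x''=2\alpha$.

c. If $1/2<\alpha<1$, add a star with edges $f_1,f_2,f_3$ and the row $\{e,f_1\}$. Recurse on $(f_2,1/2)$ and $(f_3,\alpha-1/2)$. By (1), the row says that $y_e\ge y_{f_2}+y_{f_3}$, which implies $y_e\ge\alpha$. Conversely, give the three edges the values $1-\alpha$, $1/2$, and $\alpha-1/2$.

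Step b lowers $L$ by one. Step c makes one call of constant size and one call that starts with step b. So $O(L+1)$ edges are added.

Each new component has all its leaves on one side, and it satisfies (1) with all values equal to $1/2$ or to $1/3$. In the incidence graph, each step attaches, by a single edge, a connected graph with at most one cycle. The result is therefore a forest system. □

**Lemma 5.** *It is NP-hard to decide whether a forest system has a solution.*

**Proof.** Consider a Subset Sum instance with positive integers $a_1,\dots,a_{m-1}$ and target $S$, where $0<S\le\sum_{j<m}a_j<2^L$. Put $a_m=2^L-S$ and $\alpha_j=a_j/2^L\in(0,1)$. The answer is yes if and only if some of the numbers $\alpha_1,\dots,\alpha_m$ sum to one.

For each $j$, create a vertex in $U$ and three paths $e^j_1e^j_2e^j_3$, $f^j_1f^j_2f^j_3$, and $g^j_1g^j_2g^j_3$ starting there. Identify the far ends of the $m$ $e$-paths into one vertex $\sigma$. This gives a tree whose leaves all lie in $W$. For each $j$, add the pair of rows $\{e^j_2\}$ and $\{f^j_2\}$.

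The incidence graph has one cycle for each $j$, and these cycles are disjoint. The values $y_{e_1^j}=1/m$ and $y_{f_1^j}=y_{g_1^j}=(1-1/m)/2$ extend to a strictly positive solution of (1). So we have a forest system. Apply Lemma 4 to $(g^j_1,1-\alpha_j)$ and to $(g^j_2,\alpha_j)$, for every $j$.

The two extensions for $j$ say exactly that $y_{g^j_1}=1-\alpha_j$, that is, $y_{e^j_1}+y_{f^j_1}=\alpha_j$. The pair says that one of these two summands is zero. Thus, the possible values of $y_{e^j_3}=y_{e^j_1}$ are exactly $0$ and $\alpha_j$. The only remaining constraint is Equation (1) at $\sigma$, which asks that these values sum to one. □

**Lemma 6.** *Let $X$ be an independent set of nodes of degree at most three in a cactus. Make the neighbors of each node in $X$ pairwise adjacent, and delete $X$. The resulting graph is outerplanar.*

**Proof.** Partition the edges of the cactus into pieces of three kinds: a cycle together with all edges at its nodes in $X$; the edges at a node of $X$ that lies on no cycle; and single remaining edges. The pieces are connected, they meet only outside $X$, and every cycle lies within one piece. Hence, they are glued at cut nodes in a tree-like manner.

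The operation turns each piece into a clique on at most three vertices, or into a cycle (possibly of length two) with triangles attached to distinct edges. These graphs are outerplanar, and gluing at cut nodes preserves outerplanarity. □

### 3.2. StackVC with a Single Follower

Both proofs in this section use the following identity. If $I_\infty$ is an independent set containing $R$, then every independent set $I$ satisfies
$$p(R\setminus I)=\big[w(I\cap B)-w(I_\infty\cap B)\big]-\big[\omega(I)-\omega(I_\infty)\big].\tag{2}$$
The second bracket is nonnegative when $I$ is the follower's choice.

**Theorem 3.** *StackVC is NP-hard on outerplanar graphs, even if every fixed-price vertex has weight one.*

**Proof.** Take a forest system with $\rho$ rows and $\mu$ pairs, and construct $G$ as follows. Vertices not declared priceable have weight one.

a. Start with $H$, and make its leaves priceable.

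b. For each row $Z$, add a *row vertex* $z$ adjacent to both ends of every edge in $Z$. Attach a path $z,b_z,r_z$, where $r_z$ is priceable.

c. For each pair, with row vertices $z$ and $z'$, add a path $z,q_z,a_z,a_{z'},q_{z'},z'$, where $q_z$ and $q_{z'}$ are priceable.

To see that $G$ is outerplanar, subdivide the edges between paired rows in the incidence graph, attach the paths of step b, and apply Lemma 6 with $X=E(H)$. We show that the system has a solution if and only if the leader can earn
$$K=|U|-|W\cap B|+\rho+\mu .$$

Suppose first that $y$ is a solution. Price each leaf at the value of its edge, and price each $r_z$ at one. In each pair, choose the names so that the row of $z$ is satisfied, and put $p(q_z)=1$ and $p(q_{z'})=2$. Let $I$ consist of $U$, all vertices $b_z$, and the vertices $a_z$ and $q_{z'}$ of each pair. Then $I$ is independent, and $\omega(I)=|U|+\rho+3\mu$.

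We certify that $I$ is optimal by a weighted family of cliques. For each edge $e$ of $H$, give weight $y_e$ to the clique formed by its ends and, if $e$ lies in a row, its row vertex. Give weight one to every edge $\{b_z,r_z\}$ and, for each pair, to the edges $\{q_z,a_z\}$, $\{q_{z'},a_{z'}\}$, and $\{q_{z'},z'\}$. The cliques containing any vertex $v$ have total weight at least $\omega(v)$, and the whole family has weight $|U|+\rho+3\mu$. As an independent set meets each clique at most once, $I$ is optimal. The leaves have total price $y(E(H))-|W\cap B|$, so $p(R\setminus I)=K$.

Conversely, suppose that the follower selects $I$ under prices $p$ and pays at least $K$. Let $I_\infty=W\cup R$, which is independent. Let $y^\circ$ be a strictly positive solution of (1). The number of inner vertices of $H$ in $I$ is
$$\sum_{v\in I,\ v\text{ inner}}y^\circ(\delta(v))\le y^\circ(E(H))=|U|.\tag{3}$$
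Moreover, $I$ contains at most one of $z,b_z$ for each row, and at most one of $a_z,a_{z'}$ for each pair. So the first bracket in (2) is at most $K$. It follows that the revenue is exactly $K$, that all these bounds are tight, and that $I_\infty$ also has maximum weight.

Equality in (3) means that every edge of $H$ has an inner end in $I$. In particular, $I$ contains the neighbor of each leaf and exactly one end of each edge. Hence, $I\cap V(H)=U$. Therefore, $I$ contains no row vertex. By tightness, it contains every $b_z$ and one of $a_z,a_{z'}$ for each pair.

Both $I$ and $I_\infty$ have maximum weight and avoid the row vertices. They thus have equal weight on each component of the graph obtained by deleting the row vertices. This gives $p(r_z)=1$ for every row and
$$\omega(U\cap T)=\omega(W\cap T)\quad\text{for every component }T\text{ of }H.\tag{4}$$

We now read off a solution. Let $e=\{u,v\}$ be an edge of $T$ with $u\in U$, and let $T_u$ and $T_v$ be the components of $T-e$ containing $u$ and $v$. Using (4), define
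$$y_e=\omega(U\cap T_u)-\omega(W\cap T_u)=\omega(W\cap T_v)-\omega(U\cap T_v).$$
Summing the second expression over the edges at $u$ gives $y(\delta(u))=\omega(u)$, again by (4). Summing the first over the edges at $v$ gives $y(\delta(v))=\omega(v)$. So $y$ satisfies (1), and each leaf is priced at the value of its edge.

The set $I_e=(W\cap T_u)\cup(U\cap T_v)$ is independent, contains neither end of $e$, and has weight $\omega(U\cap T)-y_e$. The follower could replace $U\cap T$ by $I_e$, so $y_e\ge0$.

Finally, let $Z$ be a row with row vertex $z$, and suppose that $Z$ is unpaired or that $a_z\in I$. In the latter case, $q_z\notin I$. Modify $I$ as follows. For each $e\in Z$, replace the part of $I$ in the component of $e$ by $I_e$; these components are distinct. Then replace $b_z$ by $r_z$, and add $z$. The result is independent and has weight $\omega(I)+1-y(Z)$. Hence, $y(Z)\ge1$.

This covers every unpaired row and one row of every pair, so $y$ is a solution. The theorem follows from Lemma 5. □

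We next show that the exponent $2^{O(t)}$ that Theorem 2 gives for StackVC is necessary. In Unary Bin Packing, items of positive integer sizes are to be packed into $N$ bins of a given capacity, and all numbers are written in unary. Jansen et al. [10] prove that, under ETH, no algorithm solves instances of length $\lambda$ in time $f(N)\lambda^{o(N/\log N)}$, for any computable $f$.

**Theorem 4.** *Under ETH, there is no computable $f$ for which $(1-\epsilon)$-approximate prices for StackVC on graphs of treewidth at most $t$ can be found in time $f(t)(\lambda/\epsilon)^{2^{o(t)}}$. Here, $\epsilon$ is part of the input, and $\lambda$ is the length of the instance with weights written in unary.*

**Proof.** Consider sizes $a_1,\dots,a_m$ and $N\ge2$ bins of capacity $\kappa$, where we may assume $N\le m$. Let $d=\lceil\log_2N\rceil$ and $M=1+N\sum_ia_i$. Give the bins distinct names $\beta^1,\dots,\beta^N\in\{0,1\}^d$, and construct $G$ as follows.

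a. For each $\ell\le d$, create two adjacent *selectors* $s_{\ell,0}$ and $s_{\ell,1}$ of weight $M$.

b. For each item $i$ and bin $j$, create a path $z_{ij},q_{ij},x_{ij}$. Here, $z_{ij}$ has weight $a_i$, $q_{ij}$ is priceable, and $x_{ij}$ has weight one. Join $z_{ij}$ to $s_{\ell,1-\beta^j_\ell}$ for every $\ell$.

c. For each $i$ and each $j<N$, create adjacent vertices $u_{ij}$ and $v_{i,j+1}$ of weight one. For each $i$ and $j$, turn those of $v_{ij},x_{ij},u_{ij}$ that exist into a clique. The $N$ cliques of item $i$ form its *chain*.

d. Create nonadjacent vertices $o$ and $b$ of weights $dM+\kappa$ and $M$. Join both to all selectors and all $z_{ij}$. Attach a priceable leaf $r$ to $b$.

A chain is a clause gadget in the style of Lokshtanov et al. [13]. An independent set contains at most $N$ of its vertices, and at most $N-1$ if it avoids all $x_{ij}$. For every $j$, the $N$ vertices $u_{i1},\dots,u_{i,j-1},x_{ij},v_{i,j+1},\dots,v_{iN}$ are independent.

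After deleting $o$, $b$, and the selectors, every block has at most three vertices. So $G$ has treewidth at most $t=2d+4$. Put $K=M+m$.

Suppose that a packing exists. Put $p(r)=M$. Put $p(q_{ij})=1$ if item $i$ is in bin $j$. Otherwise, put $p(q_{ij})=a_i+1$ and call $q_{ij}$ *expensive*. An expensive vertex weighs as much as its two neighbors together, so some independent set of maximum weight contains all expensive vertices. Such a set can contain $x_{ij}$ or $z_{ij}$ only if item $i$ is in bin $j$. Each chain, together with its one inexpensive $q_{ij}$, then contributes at most $N$.

We claim that $o$, $b$, $r$, the selectors, and the $z_{ij}$ together contribute at most $dM+\kappa+M$. The edge $\{b,r\}$ contributes at most $M$, so the claim holds if $o$ is used. If $o$ is not used and fewer than $d$ selectors are, the selectors and the $z_{ij}$ contribute less than $dM$. If $d$ selectors are used, all chosen $z_{ij}$ belong to one bin and contribute at most $\kappa$. This proves the claim.

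These bounds are attained by taking $o$, $b$, the expensive vertices, and, in each chain, the $N$ vertices listed above for the bin of its item. This choice is therefore optimal, and it pays the leader $K$.

Conversely, suppose that the follower selects $I$ and pays more than $K-1$. Let $I_\infty$ consist of $R$, $o$, and all $u_{ij}$. The first bracket in (2) is an integer of value at most $K$. It equals $K$ only if $I$ contains $o$, $b$, and $N$ vertices of each chain. So $I$ has this form, and $\omega(I)-\omega(I_\infty)<1$. Replacing $r$ by $b$ in $I_\infty$ gives an independent set, and hence $M-p(r)<1$.

Assign each item $i$ to a bin $j$ with $x_{ij}\in I$; then $q_{ij}\notin I$. Let bin $j$ receive total size $\Lambda$. The follower could replace $o$ and $b$ by $r$, the selectors $s_{\ell,\beta^j_\ell}$, and the vertices $z_{ij}$ of the items in this bin. Optimality gives $\Lambda-\kappa\le M-p(r)<1$. So the assignment is a packing.

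An approximation with $\epsilon=1/(2K)$, followed by an evaluation of its revenue, thus decides Unary Bin Packing. The instance and $1/\epsilon$ have polynomial size, and $2^{o(t)}=N^{o(1)}$. This contradicts [10]. □

### 3.3. StackMaxClosure with Two or Three Followers

A *bundle* $(S,b)$ is a benefit project of weight $b$ with arcs to all projects in $S\subseteq R$. If a follower's digraph consists of bundles with disjoint sets, the follower pays $p(S)$ for each bundle with $p(S)\le b$ and nothing for the others.

A *switch* on $v$ consists of the bundles $(\{v\},1)$ and $(\{v\},2)$, held by different followers of this kind. It yields $2p(v)$ if $p(v)\le1$, it yields $p(v)$ if $1<p(v)\le2$, and it yields nothing otherwise. So it yields at most two, with equality exactly when $p(v)\in\{1,2\}$.

We first check that Theorem 1 cannot be made polynomial unless P = NP.

**Theorem 5.** *StackMaxClosure with two followers is weakly NP-hard on trees.*

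**Proof.** Take a Partition instance $a_1,\dots,a_m$ with sum $2S$, and create priceable projects $v_1,\dots,v_m$. Follower 1 holds the bundles $(\{v_j\},a_j)$. For each $j$, follower 2 has a cost project $d_j$ of weight $-3a_j$ and a benefit project $u_j$ of weight $3a_j$ with arcs to $d_j$ and $v_j$. Follower 2 also has a benefit project $u_0$ of weight $4S$ with arcs to all $d_j$. The underlying graph is a tree.

Given prices, let $x$ be the sum of the $a_j$ with $p(v_j)\le a_j$. Follower 1 pays at most $x$. Follower 2 pays at most $4S$, as no closure has larger fixed weight. Follower 2 also pays at most $x+3(2S-x)$, as $v_j$ is never bought at a price above $3a_j$. The revenue is thus at most $\min\{4S+x,\,6S-x\}$, which reaches $5S$ only if $x=S$.

Conversely, given a partition, price $v_j$ at $a_j$ on one side and at $3a_j$ on the other. For follower 2, the closure of all projects has value zero and is best among those containing $u_0$. No closure without $u_0$ has positive value. So the followers pay $S$ and $4S$. □

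**Theorem 6.** *StackMaxClosure with three followers is NP-hard on cacti, even if all weights lie in $\{1,2,3\}$ and each follower's digraph is a disjoint union of stars.*

**Proof.** Given a forest system with $\mu$ pairs, create the following priceable projects and bundles.

a. Each edge of $H$ is a project. Each inner vertex $v$ gives the bundle $(\delta(v),1)$.

b. Each unpaired row $\{e\}$ gives the bundle $(\{e\},1)$.

c. Each edge $e$ in any other row gives a project $\bar e$ and the bundle $(\{e,\bar e\},1)$.

d. Each unpaired row $Z$ with $|Z|\ge2$ gives a project $s_Z$ and the bundle $(\{\bar e:e\in Z\}\cup\{s_Z\},\,|Z|-1)$.

e. Each pair $\{e\},\{f\}$ gives new projects $x_0,x_1,x_2,s_1,s_2$, a switch on $x_0$, and the bundles
$$(\{x_0,x_1\},3),\quad(\{x_1,x_2\},3),\quad(\{\bar e,x_1,s_1\},2),\quad(\{\bar f,x_2,s_2\},2).$$

The underlying graph arises from the incidence graph by deleting the leaves of $H$, subdividing edges, and attaching trees. It is therefore a cactus. Every priceable project lies in at most three bundles. By Lemma 6 with $X=R$, the intersection graph of the bundles is outerplanar, so we can color it with three colors in polynomial time. Follower $i$ receives the bundles of color $i$, which are disjoint.

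Let $K'$ be $2\mu$ plus the total weight of the bundles outside the switches. The revenue is at most $K'$. It equals $K'$ exactly when $p(x_0)\in\{1,2\}$ for every pair and $p(S)=b$ for every bundle $(S,b)$ outside the switches.

Given such prices, put $y_e=p(e)$. Step a gives (1), and steps b–d give $y(Z)\ge1$ for all unpaired rows. In step e, one of $x_1,x_2$ has price two. This forces $p(\bar e)=0$ or $p(\bar f)=0$, that is, $y_e=1$ or $y_f=1$. So $y$ is a solution.

Conversely, given a solution $y$, put $p(e)=y_e$, $p(\bar e)=1-y_e$, and $p(s_Z)=y(Z)-1$. For a pair, give $(x_0,x_1,x_2,s_1,s_2)$ the prices $(1,2,1,0,y_f)$ if $y_e=1$, and $(2,1,2,y_e,0)$ otherwise. These prices earn $K'$. The theorem follows from Lemma 5. □

**Corollary 1.** *For every $L\ge1$, each of the classes in Theorems 3 and 6 contains an instance with $O(L)$ vertices in which every optimal price vector has an entry equal to $2^{-L}$.*

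**Proof.** Start from a path with edges $e_1,e_2$, and apply Lemma 4 to $(e_1,2^{-L})$ and $(e_2,1-2^{-L})$. This system has a solution, and every solution has $y_{e_1}=2^{-L}$. In both reductions, optimal prices then yield a solution, and $y_{e_1}$ is one of the prices. □

### 3.4. StackMaxClosure with Many Followers

For an unbounded number of followers, Theorem 2 gives an FPTAS on forests. One additional priceable project is enough to destroy it.

A partition of a set into two parts *splits* a triple if the triple meets both parts. Guruswami [9] proves that, for every $\epsilon>0$, it is NP-hard to distinguish families of triples that are all split by one partition from families in which every partition splits at most a fraction $19/20+\epsilon$.

**Theorem 7.** *If the number of followers is part of the input, then it is NP-hard to approximate StackMaxClosure within any constant factor greater than $359/360$. This holds even if all weights lie in $\{1,2\}$ and deleting one project leaves a disjoint union of stars, so that the treewidth is at most two.*

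**Proof.** Consider a family of $m$ triples. Make each element a priceable project, and add a priceable project $h$. For each triple $S$, add a priceable project $v_S$, let $S^+=S\cup\{v_S\}$, and create ten new followers.

a. Eight followers, each with one bundle, form a switch on each project of $S^+$.

b. One follower holds the bundle $(\{h\},2)$.

c. The *main* follower holds the four bundles $(\{h,v\},2)$ with $v\in S^+$.

Deleting $h$ leaves stars, some of which are single vertices. The ten followers of a triple pay at most $8+2+8=18$.

Suppose that a partition splits all triples. Price its two parts at one and two, respectively. Put $p(h)=2$ and $p(v_S)=6-p(S)\in\{1,2\}$. For a main follower, the closure of all projects has value zero and is best among those containing $h$. No closure without $h$ has positive value. Hence, the revenue is $18m$.

Now take arbitrary prices, and suppose that the followers of $S$ pay more than 17. Then the four switches, the follower of step b, and the main follower fall short of their maximum payments by less than one in total. It follows that $p(v)\in(1/2,2]$ for all $v\in S^+$, and that $\lceil p(v)\rceil-p(v)$ is at most the shortfall of the switch on $v$. Likewise, $p(h)\in(1,2]$, and $2-p(h)$ is the shortfall in step b.

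The main follower pays more than seven and so selects all four bundles. Thus, $7<p(h)+p(S^+)\le8$. The integer $2+\sum_{v\in S^+}\lceil p(v)\rceil$ therefore lies strictly between seven and nine, and it equals eight. Consequently, $\sum_{v\in S}\lceil p(v)\rceil\in\{4,5\}$. So $S$ is split by the partition into elements of price at most one and elements of price above one.

If every partition splits at most $(19/20+\epsilon)m$ triples, the revenue is hence at most $(17+19/20+\epsilon)m$. Dividing by $18m$ gives the result. □

## 4. Open Problems

Three questions remain. First, the graphs in Theorem 3 contain induced odd cycles of length at least five. Is StackVC solvable in pseudopolynomial time on chordal graphs of treewidth two? Second, we have not optimized the constant in Theorem 7. What is the best approximation ratio for many followers, as a function of the treewidth? Third, does StackMaxClosure with a fixed number of followers have a PTAS on planar digraphs?
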